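\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\bm}{\mathbf m}
\allowdisplaybreaks[2]

\title{Exact Trace-Distance Reliability Functions\\ for Multipartite Quantum Covering Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider four covering problems in which $L$ parties act independently on their shares of a finite-dimensional i.i.d.\ source: soft covering for a classical-quantum multiple-access channel, multipartite convex splitting, distributed privacy amplification, and decoupling by local random unitaries and partial traces. For four-wise independent codewords, four-wise independent hash values, and unitary $4$-designs, we find the exact exponent of the expected trace-distance error for every $L$, every source, and all rates. The case $L=1$ contains the four reliability functions of Cheng, Gao, Li, and Qiu. The general formula assigns a separate R\'enyi order to each party. It reduces to a minimum of sandwiched R\'enyi exponents over subsets of the parties if no single party's joint state with the environment already has the target product form. For privacy amplification this reduction always holds. An example shows that it can fail otherwise. Strong converse exponents are not treated.
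\end{abstract}

\section{Introduction}

In a covering problem, local randomness is used to bring a quantum system close to a prescribed state that is uncorrelated with an environment. In a network, several parties must do this at once, and their outputs must also become independent of each other. This paper concerns the reliability functions of four such problems with $L$ parties.

\begin{itemize}
\item \textbf{Classical-quantum (c-q) soft covering.} Each sender of a multiple-access channel transmits a uniformly chosen word from its own random codebook. The output should resemble that of i.i.d.\ inputs.
\item \textbf{Convex splitting.} Each party hides its share at a random position among copies of a reference state~\cite{ADJ}. The multipartite version underlies broadcast channel simulation~\cite{CGB}.
\item \textbf{Privacy amplification.} The parties hash correlated classical strings separately. Their keys should be jointly uniform and unknown to a quantum adversary.
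\item \textbf{Partial-trace decoupling.} Each party applies a random unitary and discards a subsystem. This step is used in multiparty state merging and multiple-access coding~\cite{CW}.
\end{itemize}
Write $\Delta_n$ for the expected trace distance from the target at blocklength $n$. The reliability function is $\lim_n-\frac1n\log\Delta_n$.

For one party the answer is known. Yagli and Cuff settled classical soft covering~\cite{YC}. Quantum achievability bounds were obtained by complex interpolation~\cite{CGsc,CGcs,Dupuis,CDG}. Cheng, Gao, Li, and Qiu~\cite{CGLQ} proved matching converses for all four tasks, for fully independent codewords and hash values and for Haar unitaries. Concurrently, Regula and Cheng~\cite{RC} settled privacy amplification for all $4^*$-universal hash families, with one-shot bounds that are tight up to a constant.

For several parties, Cheng, Gao, and Berta~\cite{CGB} and Colomer and Winter~\cite{CW} split the error into one mean-zero term for each subset $S$ of the parties. They bound each term as if $S$ were a single party holding the sum of the rates. We know of no matching converse for $L\ge2$. The one-party converse does not supply one: two codebooks of sizes $M_1$ and $M_2$ give $M_1M_2$ pairs of codewords, but these pairs are far from independent.

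We determine the reliability function for every $L$ (Theorem~\ref{thm:main}). This extends the reliability results of~\cite{CGLQ} as follows.
\begin{enumerate}
\item Under the conditions in Table~\ref{tab}, the exponent is the minimum over $S$ of the one-party formulas. In particular, the convex-splitting exponent of~\cite{CGB} and the partial-trace exponent of~\cite{CW} are then tight at all rates. For $L=1$ these conditions exclude only sources whose error is identically zero.
\item For the remaining sources there is still a single-letter formula, with one R\'enyi order per party. It can exceed the formula in the table, even after the terms that vanish identically are removed (Section~\ref{sec:example}).
\item Four-wise independence and unitary $4$-designs suffice. For soft covering and decoupling this weakens the hypotheses of~\cite{CGLQ} already when $L=1$, and we show that four cannot be replaced by three in these two tasks.
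\end{enumerate}
As in~\cite{CGLQ}, the converses concern the random ensembles and not optimized codes. That paper also finds the one-party strong converse exponents. We do not extend those.

\begin{table}[ht]
\centering
\caption{Reliability functions for $L$ parties. Each equals $\min_{\emptyset\ne S\subseteq[L]}\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\,g_S(\alpha)$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Task}&$g_S(\alpha)$&\textbf{Ensemble}&\textbf{Condition for every $i$}\\
\midrule
Soft covering (Theorem~\ref{thm:sc})&$R_S-I_\alpha^*(X_S:E)$&four-wise independent&$I(X_i:E)>0$\\
Convex splitting (Theorem~\ref{thm:cs})&$R_S-D_\alpha^*(\rho_{A_SE}\|\tau_S)$&uniform positions&$\rho_{A_iE}\ne\tau_i\otimes\rho_E$\\
Privacy amplification (Theorem~\ref{thm:pa})&$H_\alpha^*(X_S|E)-R'_S$&four-wise independent&none on the source\\
Decoupling (Theorem~\ref{thm:dec})&$H_\alpha^*(A_S|E)-R'_S$&unitary $4$-designs&$\rho_{A_iE}\ne\pi_{A_i}\otimes\rho_E$\\
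\bottomrule
\end{tabular}

\smallskip
Here $R_S$ is the total codebook or register rate of $S$, and $R'_S$ is its total key rate or its total rate of $\log(|C|/|D|)$.
\end{table}

From~\cite{CGLQ} we take the plan of bounding the error below by the acceptance probability of a conditional test, with a square-root penalty for excess rate. With several parties the test must obey one constraint for each subset of them. We construct such tests from an optimal factorization of the source and combine them by a minimax argument. We then pass from a test to the error by two dimension-free estimates. Both use the truncation and iteration method of Haagerup and Musat~\cite{HM}, which Regula and Cheng~\cite{RC} brought to privacy amplification.

Section~\ref{sec:prelim} constructs the tests and proves the lemmas common to all tasks. Section~\ref{sec:general} proves the main theorem for a class of local random maps. Sections~\ref{sec:sc}--\ref{sec:dec} show that the four tasks belong to this class.

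\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All systems are finite dimensional and logarithms are natural. We write $\|\cdot\|_p$ for the Schatten norms, $\|\cdot\|$ for the operator norm, and $\pi_A=\id_A/|A|$. Powers of a positive operator, including the zeroth, are taken on its support. Identity operators and identity maps on other registers are omitted.

Fix a state $\rho$ on $A_1\cdots A_LE$ and faithful states $\tau_i$ on $A_i$. For $S\subseteq[L]$, the symbols $A_S$ and $\tau_S$ denote tensor products, $R_S$ and $r_S$ denote sums, and $M_S$ denotes a product over $i\in S$. For $\alpha>1$, put
\[
D_\alpha^*(\rho_{AE}\|\tau_A)=\inf_{\eta}\frac{\alpha}{\alpha-1}\log
\bigl\|(\tau_A\otimes\eta)^{\frac{1-\alpha}{2\alpha}}\rho_{AE}(\tau_A\otimes\eta)^{\frac{1-\alpha}{2\alpha}}\bigr\|_\alpha ,
\]
where $\eta$ ranges over states on $E$ with $\supp\rho_E\subseteq\supp\eta$. Then $I_\alpha^*(X:E)=D_\alpha^*(\rho_{XE}\|\rho_X)$ and $H_\alpha^*(A|E)=\log|A|-D_\alpha^*(\rho_{AE}\|\pi_A)$. An expression with the prefactor $(\alpha-1)/\alpha$ is zero at $\alpha=1$.

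To \emph{average} over a register $A$ with reference state $\tau$ is to apply $\cE(X)=\Tr_A(\tau X)$. This map is unital and completely positive, so it obeys the Schwarz inequality $\cE(X)^*\cE(X)\le\cE(X^*X)$. It commutes with left and right multiplication by operators on other registers. We write $\cE_J$ for the average over all registers of the parties in $J$.

\subsection{A R\'enyi quantity with one order per party}
Let $\emptyset\ne S\subseteq[L]$ and $\theta\in[0,\frac12]^S$. The order of party $i$ is $\alpha_i=1/(1-\theta_i)$. Relabel $S$ as $\{1,\dots,\ell\}$ so that $\theta_1\le\dots\le\theta_\ell$. Put $\theta_0=0$, $\theta_{\ell+1}=1$, and
\[
\delta_j=\theta_{j+1}-\theta_j,\qquad B_j=EA_1\cdots A_j\quad(0\le j\le\ell),\qquad
\tau^{\theta/2}=\bigotimes_{i\in S}\tau_i^{\theta_i/2}.
\]
\begin{definition}\label{def:psi}
With $a_j$ ranging over operators on $B_j$, and its norm computed on $B_j$, set
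\[
\Psi_S(\theta)=\log\min\Bigl\{\prod_{j=0}^\ell\|a_j\|_{2/\delta_j}^2:\ \rho_{A_SE}=aa^*,\ a=\tau^{\theta/2}a_0a_1\cdots a_\ell\Bigr\}.
\]
\end{definition}
The definition is modeled on Pisier's iterated Schatten norms~\cite{Pisier}, which appear in entropy theory in~\cite{FKRV}. We need none of their theory.

Factorizations exist because the $\tau_i$ are faithful. After normalizing $a_0,\dots,a_{\ell-1}$, the minimum is attained by compactness. A factor with $\delta_j=0$ can be absorbed into the next factor without raising the cost. Such factors may thus be omitted, and $\Psi_S$ does not depend on how ties are ordered. The remaining factors may be taken positive: working from the left, move the unitary part of each polar decomposition into the next factor. The last unitary cancels in $aa^*$.

If all $\theta_i$ equal $t=1-1/\alpha>0$, only $a_0$ and $a_\ell$ remain. Normalizing $a_0=\eta^{t/2}$ for a state $\eta$ gives
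\begin{equation}\label{eq:constant}
\Psi_S(t,\dots,t)=\frac{\alpha-1}{\alpha}D_\alpha^*(\rho_{A_SE}\|\tau_S).
\end{equation}
For $t=0$ both sides vanish.

\begin{lemma}[Optimal factorization]\label{lem:canonical}
There is a state $Q$ on $B_\ell$, with marginals $Q_j$ on $B_j$, such that
\[
\Gamma\rho_{A_SE}\Gamma^*=e^{\Psi_S(\theta)}Q,\qquad
\Gamma=Q_\ell^{\theta_\ell/2}Q_{\ell-1}^{-\delta_{\ell-1}/2}\cdots Q_0^{-\delta_0/2}\tau^{-\theta/2}.
\]
\end{lemma}
\begin{proof}
Take an optimal factorization with positive factors, omitting those with $\delta_j=0$. Write $a_j=\|a_j\|_{2/\delta_j}Q_j^{\delta_j/2}$ with $Q_j$ a state. Let $j<j'$ be consecutive retained indices, and let $H$ be Hermitian on $B_j$. Replacing $(a_j,a_{j'})$ by $(a_je^{sH},e^{-sH}a_{j'})$ preserves the product. For $a\ge0$,
\[
\frac{d}{ds}\Big|_{s=0}\Tr(ae^{2sH}a)^{q/2}=q\Tr(a^qH).
\]
So the derivative of the logarithmic cost at $s=0$ is $2\Tr Q_jH-2\Tr Q_{j'}H$. It vanishes for every $H$, and hence $Q_j$ is a marginal of $Q_{j'}$.

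Put $Q=Q_\ell$, and define $Q_j$ as its marginal for the omitted indices too. The projection $Q_j^0$ acts as the identity on $\supp Q_{j'}$ for $j'>j$. Therefore $a=e^{\Psi_S(\theta)/2}\tau^{\theta/2}Q_0^{\delta_0/2}\cdots Q_\ell^{\delta_\ell/2}$, and successive cancellation gives $\Gamma a=e^{\Psi_S(\theta)/2}Q^{1/2}$.
\end{proof}

\subsection{Lemmas for the reliability function}
Let $b\ge1$ be an integer and let $r$ be a vector of nonnegative rates. A \emph{$(b,r)$-test for $S$} is an operator $T\ge0$ on $b$ copies of $A_SE$ with
\[
\cE_J(T)\le e^{-br_J}\id\qquad\text{for all }J\subseteq S.
\]
The case $J=\emptyset$ says $T\le\id$. The \emph{cost} of $T$ is $h(T)=-\frac1b\log\Tr(\rho_{A_SE}^{\otimes b}T)$.

The next lemma nests projections in the manner of successive decoding~\cite{Winter}. They are selected by the pigeonhole principle, so no typicality estimate is needed.

\begin{lemma}[Nested tests]\label{lem:nested}
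Let $S=\{1,\dots,\ell\}$, $0\le\theta_1\le\dots\le\theta_\ell\le\frac12$, and $\varepsilon>0$. There are $b$, $r$, and $T_1,\dots,T_\ell$ such that $T_j$ is a $(b,r)$-test for $\{1,\dots,j\}$ and
\[
h(T_j)\le h(T_\ell)\le\theta\cdot r-\Psi_S(\theta)+\varepsilon\qquad(1\le j\le\ell).
\]
\end{lemma}
\begin{proof}
Expand every factor of $\Gamma^{\otimes b}$ in its spectral projections. This produces at most $v_b$ terms, where $v_b$ is polynomial in $b$. A term is specified by eigenprojections $\Pi_j$ of $Q_j^{\otimes b}$ with eigenvalues $\lambda_j>0$, and eigenprojections $P_j$ of $\tau_j^{\otimes b}$ with eigenvalues $t_j$. Since $P_j$ commutes with $\Pi_0,\dots,\Pi_{j-1}$, the term equals $\bigl(\prod_{j=1}^\ell\beta_j^{-\theta_j/2}\bigr)V_\ell$, where
\[
\beta_j=\frac{t_j\lambda_{j-1}}{\lambda_j},\qquad V_0=\Pi_0,\qquad V_j=\Pi_jP_jV_{j-1}.
\]
Put $T_j=V_j^*V_j$. Lemma~\ref{lem:canonical} gives $\|\Gamma^{\otimes b}(\rho_{A_SE}^{\otimes b})^{1/2}\|_2^2=e^{b\Psi_S(\theta)}$. By the triangle inequality, some term satisfies
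\begin{equation}\label{eq:pigeon}
\Tr(\rho_{A_SE}^{\otimes b}T_\ell)\ge v_b^{-2}e^{b\Psi_S(\theta)}\prod_{j=1}^\ell\beta_j^{\theta_j}.
\end{equation}
Fix this term. We have $T_j\le T_{j-1}\le\id$, so $h(T_j)\le h(T_\ell)$ and $\cE_{\{j\}}(T_j)\le T_{j-1}$. Moreover,
\[
\cE_{\{j\}}(P_j\Pi_jP_j)\le t_j\Tr_{A_j^b}\Pi_j\le\frac{t_j}{\lambda_j}Q_{j-1}^{\otimes b}.
\]
As $V_{j-1}=\Pi_{j-1}V_{j-1}$, this yields $\cE_{\{j\}}(T_j)\le\beta_jT_{j-1}$.

Define $r_j\ge0$ by $e^{-br_j}=\min\{1,\beta_j\}$, so that $\cE_{\{j\}}(T_j)\le e^{-br_j}T_{j-1}$. Use this inequality when $j\in J$, and $T_j\le T_{j-1}$ when $j\notin J$. Induction on $j$ gives $\cE_J(T_j)\le e^{-br_J}\id$ for all $J\subseteq\{1,\dots,j\}$. Finally, \eqref{eq:pigeon} gives the bound on the cost once $\frac2b\log v_b\le\varepsilon$.
\end{proof}

We compare every task with one auxiliary map, \emph{signed splitting}:
\[
\Sigma_M(Y)=\frac1M\sum_{m=1}^M\epsilon_m\,Y_m\otimes\tau^{\otimes[M]\setminus\{m\}} .
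\]
Here $Y_m$ is $Y$ with its $A$ part placed in the $m$th of $M$ registers, and the $\epsilon_m$ are independent uniform signs. For one party, its trace norm is governed by inequalities for independent copies due to Junge~\cite{Junge}; see also~\cite{JP}. We need a bound for several parties. Its proof turns a test into a measurement that guesses the positions, as in position-based decoding~\cite{AJW}.

\begin{lemma}[Signed splitting]\label{lem:signed}
Let $|S|=\ell$, let $\omega$ be a state on $A_SE$, and let $M_i\ge1$ be integers. If $T\ge0$ and $\cE_J(T)\le M_J^{-1}\id$ for all $J\subseteq S$, then, with independent signs for different parties,
\[
\Tr\omega T\le16\cdot6^\ell\;\E\Bigl\|\bigotimes_{i\in S}\Sigma_{M_i}(\omega)\Bigr\|_1 .
\]
\end{lemma}
\begin{proof}
For an operator $V$ on $A_SE$, define
\[
\|V\|_\star=\max_{J\subseteq S}\|M_J\cE_J(V^*V)\|^{1/2}\ge\|V\|.
\]
For $\bm=(m_i)_{i\in S}$, let $V_\bm$ be the copy of $V$ on $E$ and the registers $(i,m_i)$. Let $\cE^\bm$ average over all registers except these.

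\emph{Second moment.} Suppose $\|V\|_\star\le1$. Put $P=V^*V$, $H=\sum_\bm P_\bm$, and $\mathbf e=(1,\dots,1)$. Write $H=\sum_JH_J$, where $H_J$ collects the terms with $\{i:m_i\ne1\}=J$. If two indices $\bm,\bm'$ in $H_J$ differ exactly on $K\subseteq J$, then
\[
\cE^{\mathbf e}(P_\bm P_{\bm'})=\cE_{J\setminus K}\bigl[\cE_K(P)^2\bigr]\le M_K^{-1}\cE_J(P)\le(M_KM_J)^{-1}\id .
\]
There are at most $M_JM_K$ such pairs, so $\cE^{\mathbf e}(H_J^2)\le2^{|J|}\id$. Since $H^2\le2^\ell\sum_JH_J^2$, we obtain $\cE^{\mathbf e}(H^2)\le6^\ell\id$.

\emph{Truncation.} Let $\lambda=4\cdot6^\ell$, and let $\Pi$ be the spectral projection of $H$ for $(\lambda,\infty)$. The operators $W_\bm=V_\bm(\id-\Pi)$ satisfy $\sum_\bm W_\bm^*W_\bm\le\lambda\id$. The projection $\Pi$ is invariant under permutations of each party's registers. So there is a single operator $V'$ with $\cE^\bm(V_\bm\Pi)=V'_\bm$ for all $\bm$, and
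\[
\cE^\bm(W_\bm)=V_\bm-V'_\bm,\qquad (V'^*V')_\bm\le\cE^\bm(\Pi P_\bm\Pi).
\]
Fix $J$, and let $\cE'$ average over all registers except $E$ and $(i,1)$, $i\notin J$. Apply $\cE'$ to the last inequality and sum over the $M_J$ indices with $m_i=1$ for $i\notin J$. The result is
\[
M_J\cE_J(V'^*V')\le\cE'(\Pi H\Pi)\le\lambda^{-1}\cE'(H^2)\le\tfrac14\id .
\]
Thus $\|V'\|_\star\le\frac12$.

\emph{Iteration.} Start from $V=T^{1/2}$, repeat the construction on the rescaled remainders, and sum the geometric series. We get operators $\widetilde W_\bm$ with $\cE^\bm(\widetilde W_\bm)=(T^{1/2})_\bm$ whose block column has norm at most $2\sqrt\lambda$. The operators $G_\bm=\widetilde W_\bm^*\widetilde W_\bm$ then satisfy $\sum_\bm G_\bm\le4\lambda\id$ and, by the Schwarz inequality, $\cE^\bm(G_\bm)\ge T_\bm$. Hence $G=\sum_\bm(\prod_i\epsilon_{i,m_i})G_\bm$ has norm at most $4\lambda$. Orthogonality of the sign products gives
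\[
\E\Tr\Bigl[G\bigotimes_{i\in S}\Sigma_{M_i}(\omega)\Bigr]=\frac1{M_S}\sum_\bm\Tr[\omega_\bm\cE^\bm(G_\bm)]\ge\Tr\omega T.\qedhere
\]
\end{proof}

The last lemma is the usual fourth-moment computation. It also covers independent random matrices, which correspond to classical registers.

\begin{lemma}\label{lem:fourth}
Let $H_m$ be Hermitian contractions, each acting on its own register and on a common system $F$. Let $\overline\cE$ average all registers except $F$ in a product state. If $\overline\cE(H_m)=0$ and $\sum_m\overline\cE(H_m^2)\le\id$, then $\overline\cE[(\sum_mH_m)^4]\le4\id$.
\end{lemma}
\begin{proof}
A product in which some index occurs exactly once has average zero. The fourth moment therefore equals
\[
\overline\cE\Bigl[\Bigl(\sum_mH_m^2\Bigr)^2\Bigr]+\sum_{m<m'}\overline\cE\bigl[(H_mH_{m'}+H_{m'}H_m)^2\bigr].
\]
The first part is at most $(\sum_m\overline\cE H_m^2)^2+\sum_m\overline\cE H_m^4\le2\id$. By $(B+B^*)^2\le2(BB^*+B^*B)$, the second is at most $2\sum_m\overline\cE[H_m(\sum_{m'\ne m}\overline\cE H_{m'}^2)H_m]\le2\id$.
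\end{proof}

\section{Local randomization}\label{sec:general}
\subsection{Problem statement and main result}
Let $A$ have a faithful reference state $\tau$. The system $A$ may be declared classical, in which case $\tau$ and all operators on $AF$ are block diagonal in its basis. Here $F$ is an arbitrary auxiliary system.

Consider a random completely positive map $\cN$ from $A$ to a system $O$ with $\E\Tr\cN(Y)=\Tr Y$, and a faithful target state $\sigma$ on $O$. For a bounded random operator $G$ on $OF$, define $\cN^\dagger(G)$ by $\Tr[Y\cN^\dagger(G)]=\E\Tr[\cN(Y)G]$. Put
\[
\Lambda(Y)=\cN(Y)-\sigma\otimes\Tr_AY,\qquad\cE_O(G)=\E\Tr_O(\sigma G),\qquad\Lambda^\dagger=\cN^\dagger-\cE_O .
\]
Call $\cN$ \emph{balanced} if $\cN(\tau)=\sigma$ almost surely. An operator $X$ on $AF$ is \emph{admissible} if it is Hermitian and, when $\cN$ is balanced, satisfies $\cE(X)=0$. Thus $\Lambda^\dagger(G)$ is admissible for every Hermitian $G$. For $\mu>0$, set
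\[
\|X\|_{(\mu)}=\max\bigl\{\|X\|,\ \|\mu\,\cE(X^2)\|^{1/2}\bigr\}.
\]

\begin{definition}[Randomizer]\label{def:rand}
The map $\cN$ is a randomizer of size $\mu$ and constant $\kappa$ if the following hold for every $F$.
\begin{itemize}
\item[(R1)] $\E\|\sigma^{-1/4}\Lambda(\tau^{1/4}Y\tau^{1/4})\sigma^{-1/4}\|_2^2\le\mu^{-1}\|Y\|_2^2$ for all $Y$.
\item[(R2)] To each admissible $X$ there corresponds a bounded random Hermitian operator $\widehat X$ on $OF$ with $\Lambda^\dagger(\widehat X)=X$ and $\cE_O(\widehat XG)=\mu\,\cE(X\Lambda^\dagger(G))$ for all $G$.
\item[(R3)] If moreover $\|X\|_{(\mu)}\le1$, then $\cN^\dagger(\widehat X^2)\le\kappa\id$ and $\cE_O(\widehat X^4)\le\kappa\id$.
\end{itemize}
\end{definition}
In the balanced case $\cE_O=\cE\circ\cN^\dagger$ and $\cE(X)=0$, so it is enough to check (R2) with $\cN^\dagger$ in place of $\Lambda^\dagger$.

At blocklength $n$, party $i$ applies a randomizer $\cN_{i,n}$ for $(A_i^n,\tau_i^{\otimes n})$ with target $\sigma_{i,n}$. Different parties use independent randomness and may perform different tasks. Each party is balanced either for all $n$ or for none. The error is
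\[
\Delta_n=\frac12\E\Bigl\|\Bigl(\bigotimes_{i=1}^L\cN_{i,n}\Bigr)(\rho^{\otimes n})-\Bigl(\bigotimes_{i=1}^L\sigma_{i,n}\Bigr)\otimes\rho_E^{\otimes n}\Bigr\|_1 .
\]
A nonempty set $S$ is \emph{active} if
\begin{equation}\label{eq:active}
\rho_{A_SE}\ne\tau_i\otimes\rho_{A_{S\setminus\{i\}}E}\qquad\text{for every balanced party }i\in S.
\end{equation}

\begin{theorem}[Multipartite reliability function]\label{thm:main}
Suppose that the randomizers $\cN_{i,n}$ have a common constant $\kappa$ and sizes $\mu_{i,n}$ with $\frac1n\log\mu_{i,n}\to R_i\in\mathbb R$. Then
\begin{equation}\label{eq:general}
\lim_{n\to\infty}-\frac1n\log\Delta_n=\min_{S\ \mathrm{active}}\ \max_{\theta\in[0,1/2]^S}\Bigl\{\sum_{i\in S}\theta_iR_i-\Psi_S(\theta)\Bigr\}.
\end{equation}
If no set is active, then $\Delta_n=0$ and both sides are $+\infty$. If every singleton is active, then
\begin{equation}\label{eq:simple}
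\lim_{n\to\infty}-\frac1n\log\Delta_n=\min_{\emptyset\ne S\subseteq[L]}\ \max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\bigl(R_S-D_\alpha^*(\rho_{A_SE}\|\tau_S)\bigr).
\end{equation}
\end{theorem}

\subsection{The mean-zero decomposition and the direct bound}
Following~\cite{CGB,CW}, put $Z_{S,n}=(\bigotimes_{i\in S}\Lambda_{i,n})(\rho_{A_SE}^{\otimes n})$. The operator inside the norm in $\Delta_n$ is $\sum_{S\ne\emptyset}Z_{S,n}\otimes\bigotimes_{i\notin S}\sigma_{i,n}$.

Let $\mathcal P_i$ take the expectation over the randomness of party $i$, trace out its output, and prepare $\sigma_{i,n}$. This map contracts $\E\|\cdot\|_1$. It annihilates the terms with $i\in S$ and fixes the others. So $\prod_{i\in S}(\mathrm{id}-\mathcal P_i)\prod_{i\notin S}\mathcal P_i$ extracts the term indexed by $S$, and
\begin{equation}\label{eq:components}
2^{-L}\max_{S\ne\emptyset}\E\|Z_{S,n}\|_1\le2\Delta_n\le\sum_{S\ne\emptyset}\E\|Z_{S,n}\|_1 .
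\end{equation}
If $S$ is not active, then $Z_{S,n}=0$, since a balanced $\Lambda_{i,n}$ annihilates $\tau_i^{\otimes n}$.

The direct bound uses the interpolation method of~\cite{CGsc,CGcs,Dupuis,CDG}, applied to one party at a time.

\begin{lemma}[Direct bound]\label{lem:direct}
For every nonempty $S$, every $\theta\in[0,\frac12]^S$, and every $n$,
\[
\E\|Z_{S,n}\|_1\le2^{|S|}e^{n\Psi_S(\theta)}\prod_{i\in S}\mu_{i,n}^{-\theta_i}.
\]
\end{lemma}
\begin{proof}
Drop the subscript $n$. Extend maps on classical systems to all operators by first dephasing the input, which preserves (R1). Write $\|Y\|_{L_\alpha}=(\E\|Y\|_\alpha^\alpha)^{1/\alpha}$ and
\[
\Lambda_j^{(z)}(Y)=\sigma_j^{-z/2}\Lambda_j\bigl((\tau_j^{\otimes n})^{z/2}Y(\tau_j^{\otimes n})^{z/2}\bigr)\sigma_j^{-z/2}.
\]
On $\operatorname{Re}z=0$ we have $\|\Lambda_j^{(z)}(Y)\|_{L_1}\le2\|Y\|_1$, because $\cN_j^\dagger$ is unital and completely positive. On $\operatorname{Re}z=\frac12$, condition (R1) gives $\|\Lambda_j^{(z)}(Y)\|_{L_2}\le\mu_j^{-1/2}\|Y\|_2$. Stein interpolation yields, for every auxiliary system,
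\begin{equation}\label{eq:stein}
\|\Lambda_j^{(\theta_j)}(Y)\|_{L_{\alpha_j}}\le2\mu_j^{-\theta_j}\|Y\|_{\alpha_j}.
\end{equation}

Take an optimal factorization in Definition~\ref{def:psi}. Put $Y_\ell=(a_\ell a_\ell^*)^{\otimes n}$ and, for $j=\ell,\dots,1$,
\[
Y_{j-1}=c_j\,\Lambda_j^{(\theta_j)}(Y_j)\,c_j^*,\qquad c_j=a_{j-1}^{\otimes n}\otimes(\sigma_j\otimes\dots\otimes\sigma_\ell)^{\delta_{j-1}/2}.
\]
The powers of $\sigma_j$ cancel in $Y_0$, since $\delta_0+\dots+\delta_{j-1}=\theta_j$. Also, $a_0,\dots,a_{j-1}$ act trivially on $A_j$. Hence $Y_0=Z_{S,n}$.

We have $\|c_j\|_{2/\delta_{j-1}}=\|a_{j-1}\|_{2/\delta_{j-1}}^n$ and $1/\alpha_{j-1}=1/\alpha_j+\delta_{j-1}$, with $\alpha_0=1$. The operator $Y_j$ is independent of the randomness of party $j$. H\"older's inequality, Jensen's inequality, and \eqref{eq:stein} thus give
\[
\|Y_{j-1}\|_{L_{\alpha_{j-1}}}\le2\mu_j^{-\theta_j}\|a_{j-1}\|_{2/\delta_{j-1}}^{2n}\|Y_j\|_{L_{\alpha_j}}.
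\]
Chain these bounds and use $\|Y_\ell\|_{\alpha_\ell}=\|a_\ell\|_{2/\delta_\ell}^{2n}$.
\end{proof}

\subsection{The reliability function}
We begin with a one-party estimate. It is the argument of~\cite{HM} in the setting of Definition~\ref{def:rand}; compare~\cite{RC} for hashing. Its constant does not depend on $F$, which will contain the outputs of the other parties.

\begin{lemma}[Trace-norm lower bound]\label{lem:lower}
For a randomizer of size $\mu$ and constant $\kappa$, every Hermitian $Y$ and admissible $X$ on $AF$ satisfy
\[
\Tr YX\le4(\kappa+1)\,\|X\|_{(\mu)}\,\E\|\Lambda(Y)\|_1 .
\]
\end{lemma}
\begin{proof}
Let $G$ be Hermitian and $X'=\Lambda^\dagger(G)$. By (R2), both $\cE_O(\widehat{X'}G)$ and $\cE_O(\widehat{X'}^2)$ equal $\mu\cE(X'^2)$. Expanding $\cE_O[(G-\widehat{X'})^2]\ge0$ gives the Bessel inequality
\begin{equation}\label{eq:bessel}
\mu\,\cE\bigl(\Lambda^\dagger(G)^2\bigr)\le\cE_O(G^2).
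\end{equation}
Let $s<\infty$ be the supremum of $\Tr YX$ over admissible $X$ with $\|X\|_{(\mu)}\le1$. For such an $X$, put $\lambda=2(\kappa+1)$ and $G=\widehat X\,1_{\{|\widehat X|>\lambda\}}$. Then $\pm G\le\widehat X^2/\lambda$ and $G^2\le\widehat X^4/\lambda^2$. Also $\cE_O(\widehat X^2)=\mu\cE(X^2)\le\id$. By (R3) and \eqref{eq:bessel},
\[
\|\Lambda^\dagger(G)\|\le\frac{\kappa+1}{\lambda}=\frac12,\qquad\mu\,\cE\bigl(\Lambda^\dagger(G)^2\bigr)\le\frac{\kappa}{\lambda^2}\id\le\frac14\id .
\]
Consequently,
\[
\Tr YX=\E\Tr[\Lambda(Y)(\widehat X-G)]+\Tr[Y\Lambda^\dagger(G)]\le\lambda\,\E\|\Lambda(Y)\|_1+\frac s2 .
\]
Taking the supremum gives $s\le2\lambda\,\E\|\Lambda(Y)\|_1$.
\end{proof}

A balanced party only admits centered operators. We center all parties at once by spending a fixed number of source copies.

\begin{lemma}[Testing comparison]\label{lem:converse}
Let $S$ be active and let $T$ be a $(b,r)$-test for $S$. Then
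\[
e_S:=\limsup_{n\to\infty}-\frac1n\log\E\|Z_{S,n}\|_1\le h(T)+\frac12\sum_{i\in S}[R_i-r_i]_+ ,
\]
where $[u]_+=\max\{u,0\}$.
\end{lemma}
\begin{proof}
\emph{Centering.} Let $\ell=|S|$. For a balanced $i\in S$, the two states in \eqref{eq:active} give different expectations to some product $u_E\otimes\bigotimes_{j\in S}u_j$ of Hermitian operators, diagonal on classical systems. Replace $u_i$ by $u_i-\Tr(\tau_iu_i)\id$. The new product has nonzero expectation in $\rho$, and its $i$th factor is centered. For an unbalanced $i$, use the identity instead.

Place these $\ell$ products on $\ell$ different copies, group the factors by party, and rescale. This gives Hermitian contractions $w_i$ on $A_i^\ell$ with $\Tr(\tau_i^{\otimes\ell}w_i)=0$ for balanced $i$ and
\[
y:=\Tr_{A_S^\ell}\Bigl[\Bigl(\bigotimes_{i\in S}w_i\Bigr)\rho_{A_SE}^{\otimes\ell}\Bigr]\ne0 .
\]
For $n>\ell$, let $\mathcal W_i(Y)=\Tr_{A_i^\ell}(w_iY)$ act on the first $\ell$ copies.

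\emph{Comparison for one party.} We claim that, for every Hermitian $Y$ on $A_i^nF$ and every integer $M\ge1$,
\begin{equation}\label{eq:transfer}
\E\|\Sigma_M\mathcal W_i(Y)\|_1\le4(\kappa+1)\max\{1,\sqrt{\mu_{i,n}/M}\}\ \E\|\Lambda_{i,n}(Y)\|_1 ,
\end{equation}
where $\Sigma_M$ acts on $A_i^{n-\ell}$. Let $G$ be the sign of the Hermitian operator $\Sigma_M\mathcal W_i(Y)$, and put $X=\frac1M\sum_m\E[\epsilon_m\cE^m(G)]$. Here $\cE^m$ averages the registers other than $m$ and identifies register $m$ with $A_i^{n-\ell}$. Then $X$ is a Hermitian contraction, block diagonal if $A_i$ is classical. The left side of \eqref{eq:transfer} equals $\Tr[Y(w_i\otimes X)]$.

Let $\widetilde X=\sum_m\epsilon_mX_m$. Averaged over the signs and all $M$ registers, both $\widetilde XG$ and $\widetilde X^2$ give $M\cE(X^2)$. As in \eqref{eq:bessel}, it follows that $M\cE(X^2)\le\id$. So $w_i\otimes X$ is admissible and $\|w_i\otimes X\|_{(\mu_{i,n})}\le\max\{1,\sqrt{\mu_{i,n}/M}\}$. Lemma~\ref{lem:lower} proves \eqref{eq:transfer}.

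\emph{All parties.} Apply \eqref{eq:transfer} to each $i\in S$ in turn, conditioning on the randomness of the other parties and including their systems in $F$. Since $(\bigotimes_i\mathcal W_i)(\rho_{A_SE}^{\otimes n})=y\otimes\rho_{A_SE}^{\otimes(n-\ell)}$, we get
\[
\|y\|_1\,\E\Bigl\|\bigotimes_{i\in S}\Sigma_{M_i}\bigl(\rho_{A_SE}^{\otimes(n-\ell)}\bigr)\Bigr\|_1
\le(4\kappa+4)^\ell\prod_{i\in S}\max\{1,\sqrt{\mu_{i,n}/M_i}\}\ \E\|Z_{S,n}\|_1 .
\]
Choose $q=\lfloor(n-\ell)/b\rfloor$ and $M_i=\lfloor e^{qbr_i}\rfloor$. Lemma~\ref{lem:signed} applies to $T^{\otimes q}\otimes\id$. It bounds the left side below by $\|y\|_1e^{-qbh(T)}/(16\cdot6^\ell)$. Take logarithms and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:general}]
Fix an active $S$. Let $\mathcal C_S$ be the set of pairs $(h(T),r)$ arising from tests for $S$ of finite cost and any blocklength. It contains $(0,0)$, from $T=\id$. Tensor products of tests are tests, so $\mathcal C_S$ is closed under rational convex combinations. Lemma~\ref{lem:converse} and continuity give
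\[
e_S\le\max_{\theta\in[0,1/2]^S}\{h+\theta\cdot(R-r)\}\qquad\text{for all }(h,r)\in\operatorname{conv}\mathcal C_S .
\]
The expression in braces is affine in each argument and the cube is compact. By the minimax theorem~\cite{Sion}, there is a $\theta^S\in[0,\frac12]^S$ such that
\begin{equation}\label{eq:minimax}
e_S\le h+\theta^S\cdot(R-r)\qquad\text{for all }(h,r)\in\mathcal C_S .
\end{equation}
Insert the test $T_\ell$ of Lemma~\ref{lem:nested} for $\theta=\theta^S$, and let $\varepsilon\to0$. Together with Lemma~\ref{lem:direct}, this gives
\[
e_S\le\theta^S\cdot R-\Psi_S(\theta^S)\le\sup_\theta\{\theta\cdot R-\Psi_S(\theta)\}\le\liminf_{n\to\infty}-\frac1n\log\E\|Z_{S,n}\|_1\le e_S .
\]
So the supremum is attained and is the exact exponent of $\E\|Z_{S,n}\|_1$. Now \eqref{eq:general} follows from \eqref{eq:components}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:simple}]
If all singletons are active, then so are all nonempty sets, as one sees by taking marginals in \eqref{eq:active}. Let $f_S$ be the inner maximum in \eqref{eq:simple}. By \eqref{eq:constant}, $e_S\ge f_S\ge0$. It remains to show that $\min_Je_J\le f_S$ for each $S$.

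If $\theta^J=0$ for some $J$, then \eqref{eq:minimax} at $(0,0)$ gives $e_J\le0$ and we are done. Otherwise extend each $\theta^J$ by zeros, and start from the all-ones vector $u$ on $S$. Subtract from $u$ the largest multiple of $\theta^{\supp u}$ that leaves it nonnegative, and repeat. The support shrinks at each step. We obtain a chain $S=S_1\supsetneq\dots\supsetneq S_p$ and numbers $c_j>0$ with $\sum_jc_j\theta^{S_j}=(1,\dots,1)$ on $S$. Put $t=1/\sum_jc_j$. Then $t\le\frac12$, since all coordinates of the $\theta^{S_j}$ are at most $\frac12$.

Order $S$ so that every $S_j$ is an initial segment. Apply Lemma~\ref{lem:nested} to $(t,\dots,t)$ in this order, and put $h=h(T_\ell)$. The test $T_{|S_j|}$ in \eqref{eq:minimax} gives $e_{S_j}\le h+\theta^{S_j}\cdot(R-r)$. Averaging with the weights $tc_j$ yields
\[
\min_je_{S_j}\le h+t(R_S-r_S)\le tR_S-\Psi_S(t,\dots,t)+\varepsilon\le f_S+\varepsilon .
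\]
Let $\varepsilon\to0$.
\end{proof}

\section{Classical-quantum soft covering}\label{sec:sc}
\subsection{Problem statement and main result}
\begin{definition}[Multiple-access soft covering]
Let $(x_1,\dots,x_L)\mapsto\rho_E^{x_1\cdots x_L}$ be a c-q channel with finite input alphabets. Let $\rho$ be the joint state for independent inputs with laws $P_i$, with letters of probability zero deleted. Sender $i$ draws $M_{i,n}$ codewords $x_i^n(m)$, each with law $P_i^{\otimes n}$. Different senders draw independently. The error is
\[
\Delta_n=\frac12\E\Bigl\|\frac1{\prod_iM_{i,n}}\sum_{m_1,\dots,m_L}\rho_{E^n}^{x_1^n(m_1)\cdots x_L^n(m_L)}-\rho_E^{\otimes n}\Bigr\|_1 .
\]
\end{definition}
For $L=1$ and fully independent codewords, the exponent was found in~\cite{YC} for classical channels and in~\cite{CGsc,CGLQ} for c-q channels. We call a family \emph{four-wise independent} if every subfamily with at most four members is independent.

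\begin{theorem}\label{thm:sc}
Suppose that each codebook is four-wise independent and $\frac1n\log M_{i,n}\to R_i<\infty$. Then \eqref{eq:general} holds with $A_i=X_i$, $\tau_i=P_i$, and all parties balanced. If $I(X_i:E)>0$ for every $i$, then
\[
\lim_{n\to\infty}-\frac1n\log\Delta_n=\min_{S\ne\emptyset}\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\bigl(R_S-I_\alpha^*(X_S:E)\bigr).
\]
\end{theorem}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Consider one codebook $x(1),\dots,x(M)$ with marginal law $P$. Let $O$ be trivial. For $Y=\sum_x|x\rangle\langle x|\otimes Y_x$, put
\[
\cN(Y)=\frac1M\sum_m\frac{Y_{x(m)}}{P(x(m))},\qquad\text{so that}\qquad\cN^\dagger(G)_x=\frac1M\sum_m\E[G\mid x(m)=x].
\]
This map is balanced, and the tensor product of these maps gives the error above. We check Definition~\ref{def:rand} with $\mu=M$ and $\kappa=4$.

The operator in (R1) is the centered empirical mean of the pairwise independent matrices $Y_{x(m)}/\sqrt{P(x(m))}$. Each has mean squared $2$-norm $\|Y\|_2^2$, which proves (R1). For centered $X$, put $\widehat X=\sum_mX_{x(m)}$. Then $\cN^\dagger(\widehat X)=X$, and conditioning on $x(m)$ gives $\E[\widehat XG]=M\cE(X\cN^\dagger(G))$.

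Let $\|X\|_{(M)}\le1$. Then $\cN^\dagger(\widehat X^2)=X^2+(M-1)\cE(X^2)\le2\id$. Each term of $\E\widehat X^4$ involves at most four codewords, so Lemma~\ref{lem:fourth} gives $\E\widehat X^4\le4\id$. Theorem~\ref{thm:main} applies.
\end{proof}

Three-wise independence is not enough, even for $L=1$. Take a noiseless binary channel with uniform input, $M=2^j$, and $x^n(m)=Bm+v$ for $m\in\mathbb F_2^j$, where the matrix $B$ and the vector $v$ are independent and uniform. Any three distinct points of $\mathbb F_2^j$ are affinely independent, so the codewords are three-wise independent. The error vanishes when $B$ is onto, which fails with probability at most $2^n/M$. For $R>\log2$ the exponent is thus at least $R-\log2$, twice the value in Theorem~\ref{thm:sc}.

\subsection{A common R\'enyi order does not always suffice}\label{sec:example}
Let $X_1=(u,s)$ and $X_2=v$, where $u,s,v$ are independent uniform bits. The output $E$ is $u\oplus v$ if $s=1$ and a fresh uniform bit if $s=0$. Each input alone is independent of $E$, so $S=\{1,2\}$ is the only active set.

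Under $P_1\times P_2\times\rho_E$, the likelihood ratio $g$ takes the values $0,1,2$ with probabilities $\frac14,\frac12,\frac14$, conditionally on either output. Hence $\Psi_S(t,t)=\log\|g\|_{1/(1-t)}$. This function has slope at most $\log4$, because each value of $g$ has probability at least $\frac14$. For $R_2\ge\log4$, the best common order is therefore $\alpha=2$, which gives $\frac12(R_1+R_2-\log\frac32)$.

Now take $\theta=(0,\frac12)$ and put $\phi(x_1,e)=(\sum_{x_2}\rho(x_1,x_2,e)^2/P_2(x_2))^{1/2}$. The diagonal factors $a_0=\id$, $a_1^2=\phi^{1/2}$, and $a_2^2=\rho\,(P_2\phi)^{-1/2}$ have cost $\sum\phi=(1+\sqrt2)/2$. By \eqref{eq:general}, the reliability function is at least $\frac12R_2-\log\frac{1+\sqrt2}2$. This exceeds the common-order value whenever
\[
R_2\ge\log4,\qquad0\le R_1<\log\frac{6}{3+2\sqrt2}\approx0.029 .
\]

\section{Convex splitting}\label{sec:cs}
\subsection{Problem statement and main result}
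\begin{definition}[Multipartite convex splitting]
Let $\supp\rho_{A_i}\subseteq\supp\tau_i$, and restrict $A_i$ to $\supp\tau_i$. Party $i$ places $A_i^n$ in one of $M_{i,n}$ registers and prepares $\tau_i^{\otimes n}$ in the others. The positions are independent and uniform, and are then forgotten. The error $\Delta_n$ is the trace distance of the resulting state from $\bigotimes_i(\tau_i^{\otimes n})^{\otimes M_{i,n}}\otimes\rho_E^{\otimes n}$.
\end{definition}
The right side of \eqref{eq:simple} was shown to be achievable in~\cite[Theorem~3.12]{CGB}, and to be exact for $L=1$ in~\cite{CGLQ}.

\begin{theorem}\label{thm:cs}
Suppose that $\frac1n\log M_{i,n}\to R_i<\infty$. Then \eqref{eq:general} holds with all parties balanced. If $\rho_{A_iE}\ne\tau_i\otimes\rho_E$ for every $i$, then \eqref{eq:simple} holds.
\end{theorem}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:cs}]
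The map $\cN(Y)=\frac1M\sum_mY_m\otimes\tau^{\otimes[M]\setminus\{m\}}$ is balanced for $\sigma=\tau^{\otimes M}$, and $\cN^\dagger(G)=\frac1M\sum_m\cE^m(G)$. We take $\mu=M$ and $\kappa=4$. The operator in (R1) is
\[
\frac1M\sum_m\widetilde Y_m\otimes(\tau^{1/2})^{\otimes[M]\setminus\{m\}},\qquad\widetilde Y=Y-\tau^{1/2}\otimes\Tr_A(\tau^{1/2}Y).
\]
Here $\widetilde Y$ is the Hilbert--Schmidt projection of $Y$ onto the complement of the operators $\tau^{1/2}\otimes B$. The summands are thus orthogonal and have $2$-norm at most $\|Y\|_2$, which proves (R1).

For centered $X$, put $\widehat X=\sum_mX_m$. Then $\cE^m(\widehat X)=X$ and $\cE_O(X_mG)=\cE(X\cE^m(G))$, which proves (R2). If $\|X\|_{(M)}\le1$, then $\cN^\dagger(\widehat X^2)=X^2+(M-1)\cE(X^2)\le2\id$, and Lemma~\ref{lem:fourth} gives $\cE_O(\widehat X^4)\le4\id$. Theorem~\ref{thm:main} applies.
\end{proof}

\section{Privacy amplification}\label{sec:pa}
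\subsection{Problem statement and main result}
\begin{definition}[Distributed privacy amplification]
Let $\rho_{X_1\cdots X_LE}$ be classical on $X_1,\dots,X_L$. Party $i$ applies a random function $f_{i,n}:\mathcal X_i^n\to\mathcal Z_{i,n}$, where $|\mathcal Z_{i,n}|\ge2$. The functions are independent of each other and of the source. The error $\Delta_n$ is the expected trace distance between the joint state of the keys and $E^n$ and the state $\bigotimes_i\pi_{Z_{i,n}}\otimes\rho_E^{\otimes n}$.
\end{definition}
The case $L=1$ of the next theorem is due to~\cite{CGLQ} for fully independent values, and to~\cite{RC} under a hypothesis slightly weaker than ours. The new cases are $L\ge2$.

\begin{theorem}\label{thm:pa}
Suppose that the values of each $f_{i,n}$ are uniform and four-wise independent, and that $\frac1n\log|\mathcal Z_{i,n}|\to R'_i<\infty$. Then, for every source,
\[
\lim_{n\to\infty}-\frac1n\log\Delta_n=\min_{S\ne\emptyset}\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\bigl(H_\alpha^*(X_S|E)-R'_S\bigr).
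\]
\end{theorem}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:pa}]
Consider one hash $f:\mathcal X\to[N]$, with $\tau$ and $\sigma$ maximally mixed. Put $\xi_{xz}=1_{\{f(x)=z\}}-1/N$. Then
\[
\Lambda(Y)=\sum_z|z\rangle\langle z|\otimes\sum_x\xi_{xz}Y_x,\qquad\Lambda^\dagger(G)_x=\sum_z\E[\xi_{xz}\langle z|G|z\rangle],
\]
and $\sum_z\E\xi_{xz}\xi_{x'z}=(1-1/N)\,1_{\{x=x'\}}$. In particular the map is not balanced. These identities give (R1) and (R2) with
\[
\mu=\frac{|\mathcal X|}{N-1},\qquad\widehat X=\frac N{N-1}\Lambda(X).
\]
Let $\|X\|_{(\mu)}\le1$, so that $\|X_x\|\le1$ and $\sum_xX_x^2\le(N-1)\id$. The variables $\frac N{N-1}\xi_{xz}$ are centered and bounded by one, with variance $1/(N-1)$. Lemma~\ref{lem:fourth}, applied for each $z$, gives $\cE_O(\widehat X^4)\le4\id$. Conditioning on $f(x)$ gives
\[
\cN^\dagger(\widehat X^2)_x=X_x^2+\frac1{N-1}\sum_{x'\ne x}X_{x'}^2\le2\id .
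\]
So Theorem~\ref{thm:main} applies with $R_i=\log|\mathcal X_i|-R'_i$. No party is balanced, every nonempty set is active, and \eqref{eq:simple} is the stated formula.
\end{proof}

\section{Partial-trace decoupling}\label{sec:dec}
\subsection{Problem statement and main result}
\begin{definition}[Decoupling by local unitaries]
Let $A_i^n=C_{i,n}\otimes D_{i,n}$ with $|C_{i,n}|\ge2$. Party $i$ applies a random unitary $U_{i,n}$ to $A_i^n$, independently of the other parties, and discards $D_{i,n}$. The error $\Delta_n$ is the expected trace distance of the remaining state from $\bigotimes_i\pi_{C_{i,n}}\otimes\rho_E^{\otimes n}$.
\end{definition}
A random unitary is a \emph{$4$-design} if $\E[U^{\otimes4}\otimes\overline U^{\otimes4}]$ equals its Haar value. The achievability half of the displayed formula below is contained in~\cite[Theorem~3.3]{CW}. The converse for one party and Haar unitaries is from~\cite{CGLQ}.

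\begin{theorem}\label{thm:dec}
Suppose that every $U_{i,n}$ is a $4$-design and that $\frac1n\log(|C_{i,n}|/|D_{i,n}|)\to R'_i$. Then \eqref{eq:general} holds with $\tau_i=\pi_{A_i}$, $R_i=\log|A_i|-R'_i$, and all parties balanced. If $\rho_{A_iE}\ne\pi_{A_i}\otimes\rho_E$ for every $i$, then
\[
\lim_{n\to\infty}-\frac1n\log\Delta_n=\min_{S\ne\emptyset}\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\bigl(H_\alpha^*(A_S|E)-R'_S\bigr).
\]
\end{theorem}

\subsection{The reliability function}
The theorem follows from Theorem~\ref{thm:main} and the next lemma.

\begin{lemma}
Let $A=C\otimes D$, $c=|C|\ge2$, $k=|D|$, and $d=ck$. For a $4$-design $U$, the map $\cN(Y)=\Tr_D(UYU^*)$ is a balanced randomizer for $\tau=\pi_A$ and $\sigma=\pi_C$. Its constant is absolute and its size is $\mu=(d^2-1)/(c^2-1)\in[k^2,\frac43k^2]$.
\end{lemma}
\begin{proof}
\emph{Second moments.} We have $\cN^\dagger(G)=\E\,U^*(G\otimes\id_D)U$. The map $Y\mapsto\Tr_D(Y)\otimes\pi_D$ is a projection of rank $c^2$ on the operators on $A$, and it fixes $\id$. By Schur's lemma, its twirl multiplies traceless operators by $(c^2-1)/(d^2-1)$. Hence
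\[
\cN^\dagger(\cN(Y))=\frac k\mu Y\qquad\text{whenever }\Tr_AY=0 .
\]
The operator in (R1) is $k^{-1/2}\cN(Y^\circ)$ with $Y^\circ=Y-\pi_A\otimes\Tr_AY$. Its mean squared $2$-norm is $\mu^{-1}\|Y^\circ\|_2^2$, which proves (R1). For centered $X$, put $\widehat X=\frac\mu k\cN(X)$. Then $\cN^\dagger(\widehat X)=X$ and $\cE_O(\widehat XG)=\frac{\mu}{d}\Tr_A(X\cN^\dagger(G))$, which proves (R2).

Now let $X$ be admissible with $\|X\|_{(\mu)}\le1$. Then
\[
\Tr_AX=0,\qquad\|X\|\le1,\qquad v:=\|\Tr_AX^2\|\le c/k .
\]
If $d\le3$, then $k=\mu=1$ and $\widehat X$ is a contraction, so (R3) holds. Assume $d\ge4$. Below, $\lesssim$ hides absolute constants.

\emph{Weingarten expansion.} For a permutation $\varphi\in S_q$, let $|\varphi|$ be $q$ minus its number of cycles. Let $\gamma=(1\,2\cdots q)$. For $q\le4$, the Weingarten formula~\cite{CS} states that
\[
\E\prod_{j=1}^qU_{u_jx_j}\overline{U_{u'_jx'_j}}=\sum_{\psi,\varphi\in S_q}\mathrm{Wg}(\psi^{-1}\varphi)\prod_{j=1}^q1_{\{u'_j=u_{\psi(j)},\ x'_j=x_{\varphi(j)}\}},\qquad|\mathrm{Wg}(\varphi)|\lesssim d^{-q-|\varphi|}.
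\]
It holds for every $4$-design. For operators $X^{(j)}$ on $AF$ with blocks $X^{(j)}_{xy}$ on $F$, it gives
\begin{equation}\label{eq:wg}
\E\Tr_C\bigl[\cN(X^{(1)})\cdots\cN(X^{(q)})\bigr]=\sum_{\varphi\in S_q}w_\varphi X_\varphi,\qquad
X_\varphi=\sum_{x_1,\dots,x_q}X^{(1)}_{x_1x_{\varphi(1)}}\cdots X^{(q)}_{x_qx_{\varphi(q)}},
\end{equation}
where $w_\varphi=\sum_\psi\mathrm{Wg}(\psi^{-1}\varphi)\,c^{q-|\psi^{-1}\gamma|}k^{q-|\psi|}$. The triangle inequality for $|\cdot|$ yields
\begin{equation}\label{eq:weights}
|w_\varphi|\lesssim c^{-|\varphi^{-1}\gamma|}k^{-|\varphi|}.
\end{equation}

\emph{Fourth moment.} Take $q=4$ and all $X^{(j)}=X$. Since $\cE_O(\widehat X^4)=c^{-1}(\mu/k)^4\sum_\varphi w_\varphi X_\varphi$, it suffices to show $|w_\varphi|\,\|X_\varphi\|\lesssim c/k^4$. If $\varphi$ has a fixed point, then $X_\varphi=0$.

Otherwise each summation index occurs in two different factors. Regard it as a copy of $\mathbb C^d$ passed from the later factor to the earlier one. This writes $X_\varphi$ as a product of four operators. Up to identities on the other indices, each is one of the following:
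\begin{itemize}
\item the block row of all $X_{xy}$, if both of its indices recur later;
\item the block column of all $X_{xy}$, if both occurred earlier;
\item $X$ or its partial transpose on $A$, in the remaining cases.
\end{itemize}
The row and the column have norm $\sqrt v$. The partial transpose has $d$ block columns of norm at most $\sqrt v$, so its norm is at most $\sqrt{dv}\le c$. Thus all four operators have norm at most $c$, the first is a row, and the last is a column. There are three cases.
\begin{itemize}
\item If $\varphi=\gamma$, then $X_\varphi=\Tr_AX^4$ has norm at most $v$, and $|w_\varphi|\lesssim k^{-3}$.
\item If $\varphi$ is another $4$-cycle, then $\|X_\varphi\|\le vc^2$. The permutation $\varphi^{-1}\gamma$ is even and nontrivial, so $|w_\varphi|\lesssim c^{-2}k^{-3}$.
\item If $\varphi$ is a product of two disjoint transpositions, each operator is a row or a column. So $\|X_\varphi\|\le v^2$, and $|w_\varphi|\lesssim c^{-1}k^{-2}$.
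\end{itemize}
In each case $v\le c/k$ gives the required bound.

\emph{The operator $\cN^\dagger(\widehat X^2)$.} Its $(x,y)$ block is $(\mu/k)^2$ times \eqref{eq:wg} with $q=3$, $X^{(1)}=X^{(2)}=X$, and $X^{(3)}=|y\rangle\langle x|$. Only permutations that fix neither $1$ nor $2$ contribute.
\begin{itemize}
\item The transposition $(1\,2)$ contributes $\id_A\otimes\Tr_AX^2$, with weight $\lesssim(ck)^{-1}$.
\item The cycle $\gamma$ contributes $X^2$, with weight $\lesssim k^{-2}$.
\item The cycle $\gamma^{-1}$ contributes the matrix with blocks $\sum_zX_{zy}X_{xz}$, with weight $\lesssim(ck)^{-2}$. Each block has norm at most $v$ by Cauchy--Schwarz, so the matrix has norm at most $dv\le c^2$.
\end{itemize}
Each weighted contribution has norm $\lesssim k^{-2}$. Hence $\|\cN^\dagger(\widehat X^2)\|\lesssim1$, which completes (R3).
\end{proof}

\subsection{Three-designs do not determine the reliability exponent}
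Let $L=1$, let $A$ be a qubit in the state $|0\rangle$, and let $E$ be trivial. Keep $\lceil n/4\rceil$ of the $n$ qubits. Theorem~\ref{thm:dec} gives the exponent $\frac14\log2$ for every sequence of $4$-designs.

The Clifford group is a $3$-design~\cite{Webb,Zhu}. After a Clifford unitary, the retained state is exactly maximally mixed unless one of the $d-1$ nontrivial stabilizers is supported on $C$. For a uniformly random Clifford unitary, each stabilizer is, up to sign, a uniform nonidentity Pauli operator. The union bound gives
\[
\Delta_n\le(d-1)\frac{c^2-1}{d^2-1}\le\frac ck .
\]
The exponent is thus at least $\frac12\log2$, so the order of the design in Theorem~\ref{thm:dec} cannot be lowered.

\end{document}
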